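\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lasso}{Lasso}
\newcommand{\PP}{\mathbb P}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\OW}{\mathrm{OW}}
\newcommand{\ETH}{\theta_{\mathrm{ETH}}}
\newcommand{\TTH}{\theta_{\mathrm{TTH}}}

\title{\bf Sharp sparsity conditions for efficient semi-supervised inference on explained treatment heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The explained treatment heterogeneity (ETH) is the variance of the best linear approximation to the conditional average treatment effect (CATE) in a chosen set of covariates. With $n$ labeled observations among $N$, Anniwaer and Zhang (2025) obtain root-$n$ inference when this approximation has $o(\sqrt n/\log p)$ nonzero coefficients and the nuisance models obey a product sparsity condition. We determine the minimax rate for the ETH in their high-dimensional model, and the exact conditions under which a root-$n$ normal limit is possible. When the CATE is sparse in the full covariate vector, unlabeled data raise the permissible sparsity of the working model to $o\{N/(\sqrt n\log p)\}$, which can exceed $n$. The product condition is replaced by a condition on the sparser nuisance model. Our estimator works throughout this region, needs no knowledge of the sparsity levels, and is computed there by convex programs of polynomial size. Its variance is the nonparametric efficiency bound, which can be smaller than that of the optimally weighted estimator by an arbitrarily large factor.
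\end{abstract}

\section{Introduction}

A simple treatment rule is useful only if the model behind it captures enough of the variation in treatment effects. Consider a treatment $A\in\{0,1\}$, covariates $X\in\mathbb R^d$ with $X_1=1$, and potential outcomes $Y(0),Y(1)$. The conditional average treatment effect (CATE) is $\tau(X)=E[Y(1)-Y(0)\mid X]$, and its variance $\TTH$ is the total treatment heterogeneity (TTH). Let $W$ consist of the first $p$ coordinates of $X$, and let $f=W^\top\beta^*$ be the $L_2$ projection of $\tau$ on $W$. The explained treatment heterogeneity (ETH) is $\ETH=\Var(f)$.

Anniwaer and Zhang (2025), henceforth AZ, study these parameters when $(X,A)$ is recorded on $N$ units and the outcome on only $n$ of them. Write $s_\alpha$, $s_\gamma$ and $s_\beta$ for the sparsities of the linear outcome models, the logistic propensity model and $\beta^*$. When both nuisance models are correct and $s_\alpha\log d=o(n)$, their Theorem 4 shows that an optimally weighted estimator is asymptotically normal, with variance $\sigma^2_\OW/n$, provided that
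\begin{equation}\label{old}
s_\beta\log p=o(\sqrt n)\qquad\text{and}\qquad s_\alpha s_\gamma\log^2d=o(N).
\end{equation}
The first condition gains nothing from unlabeled data, and it can fail for a very simple CATE. If $\tau(X)=X_d$ and $X_d$ may not be used in decisions, then $\beta^*$ is the coefficient vector of $X_d$ on $W$, which need not be sparse.

Supervised inference for the TTH is treated by Levy et al.\ (2021) and Hines et al.\ (2022), and near zero by S\'anchez-Becerra (2023) and Yu (2026). For the explained variance of a correct linear model, Verzelen and Gassiat (2018) and Cai and Guo (2020) obtain minimax rates containing the term $s_\beta\log p/n$. The latter show that unlabeled data do not reduce this term in their setting. Chakrabortty and Cai (2018) and Deng et al.\ (2024) use imputation on unlabeled data to estimate projection coefficients. For supervised average treatment effects and related linear functionals, product sparsity conditions have been relaxed by Athey et al.\ (2018), Bradic et al.\ (2019a,b), Liu et al.\ (2023) and Wang and Shah (2024). Semi-supervised efficiency theory is developed by Kim et al.\ (2024) and Xu et al.\ (2025). To our knowledge, neither the minimax rate for the ETH nor the limits of root-$n$ inference for it have been determined.

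\paragraph*{Main contribution}
Let $s_\tau$ be the sparsity of $\tau$ as a linear function of $X$; under the linear outcome models, $s_\tau\le2s_\alpha$. Define
\begin{equation}\label{rate}
\Delta_n=\frac{(s_\beta\log p)\wedge(s_\tau\log d)}{n}+\frac{s_\beta\log p}{N}+\frac{(s_\alpha\wedge s_\gamma)\log d}{\sqrt{nN}}.
\end{equation}
We construct an estimator with error $O_p(n^{-1/2}+\Delta_n)$. It is asymptotically normal when $\Delta_n=o(n^{-1/2})$, that is, when
\begin{equation}\label{new}
(s_\beta\log p)\wedge(s_\tau\log d)=o(\sqrt n),\quad
s_\beta\log p=o(N/\sqrt n),\quad
(s_\alpha\wedge s_\gamma)\log d=o(\sqrt N).
\end{equation}
All three conditions follow from \eqref{old}. The limiting variance is the efficiency bound $\sigma^2_\eff\le\sigma^2_\OW$. Conversely, in the usual sparse regime, the rate is minimax up to a constant, and no estimator has a centered root-$n$ normal limit over the model if any condition in \eqref{new} fails. The weaker requirement on $\beta^*$ also extends to misspecified outcome models and general learners.

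\paragraph*{Organization}
Section~\ref{sec2} gives the estimator, its properties and a semi-parametric extension. Section~\ref{sec3} gives the lower bound, and Section~\ref{sec4} describes what remains open. The proofs follow the references.

\paragraph*{Notation}
We write $|v|_r$ for vector norms, $|v|_0$ for the number of nonzero entries, $\|h\|_r$ for the $L_r$ norm and $\|h\|_{\psi_2}$ for the sub-Gaussian norm. Norms and expectations of fitted functions are over a fresh observation. For an index set $S$, $\PP_S$ is the sample mean and $\|h\|_{S,r}=(\PP_S|h|^r)^{1/r}$. Put $\lambda_n=\sqrt{\log d/n}$ and $\lambda_N=\sqrt{\log d/N}$. Limits are along arbitrary sequences of laws with $n,p\to\infty$, $N\ge n$ and $\log d=o(n)$. Sparsity levels are at least one. ``With high probability'' means with probability tending to one.

\section{The explained treatment heterogeneity (ETH)}\label{sec2}

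\subsection{A semi-supervised ETH estimator}

The data are independent draws $(X_i,A_i,Y_i)_{i\le n}$ and $(X_i,A_i)_{n<i\le N}$ from a common law. For $a\in\{0,1\}$ let $D_a=1\{A=a\}$, $\pi_a=P(A=a\mid X)$ and $\mu_a=E[Y\mid X,A=a]$.

\begin{assumption}\label{a1}
$Y=Y(A)$, the potential outcomes are independent of $A$ given $X$, and $\pi_0,\pi_1\ge c_0$ for a constant $c_0>0$.
\end{assumption}

\begin{assumption}\label{a2}
For a constant $C_0$, we have $|X|_\infty\le C_0$, $\|X^\top v\|_{\psi_2}\le C_0|v|_2$ for all $v$, $\lambda_{\min}(EXX^\top)\ge1/C_0$, and $\|Y\|_{\psi_2}\le C_0$.
\end{assumption}

These are implied by the assumptions of Theorem 4 of AZ, and they give $\tau=\mu_1-\mu_0$. Split the labeled and the unlabeled data into five equal folds, discarding at most four observations of each kind. Let $G_k$ index the $k$th fold and $I_k\subseteq G_k$ its labeled part. Fix a large constant $K$ and a balancing order $\bar s\in\{1,d\}$. Below, $V$ stands for either $W$ or $X$, and $q$ for its dimension.

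\paragraph*{Step 1: Initial nuisance estimation}
On $G_1$, fit linear outcome coefficients $\hat\alpha_a$ and logistic coefficients $\hat\gamma$. Put $\hat\mu_a=X^\top\hat\alpha_a$. Let $\hat\ell$ be $X^\top\hat\gamma$ truncated at $\pm\{1+\log(1/c_0)\}$, and put $\hat\pi_1=(1+e^{-\hat\ell})^{-1}$ and $\hat\pi_0=1-\hat\pi_1$.

\paragraph*{Step 2: Balanced pseudo-outcomes}
For each $a$, choose weights $\omega_a\in[1,1/c_0]^{G_2}$ minimizing $\|\omega_a-1/\hat\pi_a\|_{G_2,4}$ subject to
\begin{equation}\label{bal}
\bigl|\PP_{G_2}[(1-D_a\omega_a)(V^\top v)(X^\top v')]\bigr|\le Kx,\qquad x^2=\frac{|v|_0\log q+|v'|_0\log d}{N}.
\end{equation}
The constraint is imposed for both choices of $V$ and all unit vectors with $|v|_0,|v'|_0\le\bar s$ and $x\le1$. If it is infeasible, take $\omega_a=1$. On $I_2$, define
\[
\tilde\varphi=\sum_{a=0}^1(2a-1)\{\hat\mu_a+D_a\omega_a(Y-\hat\mu_a)\}.
\]
Balancing the products in \eqref{bal} controls confounding in all sparse directions of the working model at once.

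\paragraph*{Step 3: Two estimates of the working model}
Let $\Lasso(y,V;S)$ be a minimizer of
$\PP_S(y-V^\top b)^2+2K\sqrt{\log q/|S|}\,|b|_1$,
projected onto the Euclidean ball of radius $K$. Define
\[
\hat f_1=W^\top\Lasso(\tilde\varphi,W;I_2),\qquad
\hat\tau=X^\top\Lasso(\tilde\varphi,X;I_2),\qquad
\hat f_2=W^\top\Lasso(\hat\tau,W;G_3).
\]
The estimate $\hat f_2$ uses labels only to learn $\tau$. It learns the projection on $W$ from a sample of order $N$.

\paragraph*{Step 4: Calibrated linear functionals}
We next estimate $E[h\tau]$ for a function $h(X)$ determined by the first three folds. First let $h\ge1$, fix an arm, drop its subscript, and put $w=1/\hat\pi-1$. Let $\hat u$ minimize $\lambda_N|v|_1+\|X^\top v\|_{G_5,8}^2$ subject to
\begin{equation}\label{cu}
\bigl|\PP_{G_5}[Xh(1-D/\hat\pi-DwX^\top v)]\bigr|_\infty\le K\lambda_N.
\end{equation}
Let $\hat m$ minimize $\lambda_n|v|_1+\|X^\top v\|_{G_5,8}^2$ subject to
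\begin{equation}\label{cm}
\bigl|\PP_{I_4}[XhwD(Y-\hat\mu)]-\PP_{G_5}[Xhw\hat\pi X^\top v]\bigr|_\infty\le K\lambda_n.
\end{equation}
In each program, take the minimizer of least Euclidean norm, or zero if there is no feasible point. With $u=X^\top\hat u$ and $m=X^\top\hat m$, put
\[
\Lambda_a(h)=\PP_{G_5}[h(\hat\mu+m)]+\PP_{I_5}[Dh(1/\hat\pi+wu)(Y-\hat\mu-m)].
\]
For a general $h$ with positive and negative parts $h_\pm$, put
\[
\Lambda(h)=\sum_{a=0}^1(2a-1)\{\Lambda_a(1+h_+)-\Lambda_a(1+h_-)\}.
\]
Constraints \eqref{bal} and \eqref{cu} are forms of the residual balancing of Athey et al.\ (2018). Constraint \eqref{cm} follows Wang and Shah (2024); it does not involve the treatments in $G_5$. Correcting both nuisances together is an idea of Bradic et al.\ (2019a) and Liu et al.\ (2023).

\paragraph*{Step 5: ETH estimation}
Compute
\begin{equation}\label{est}
\max_{k\in\{1,2\}}\bigl\{2\Lambda(\hat f_k)-\PP_{G_5}\hat f_k^2\bigr\}-\Lambda(1)^2,
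\end{equation}
and let $\hat\theta$ be its average over the five cyclic rotations of the folds. The $k$th term estimates $Ef^2-\|\hat f_k-f\|_2^2$, so the maximum favors the better estimate of $f$.

For the variance, let $\hat f$ be the maximizer in \eqref{est}, $\hat g=\hat f-\Lambda(1)$ and $\hat\xi=(2A-1)(Y-\hat\mu_A)/\hat\pi_A$. Let $\hat\sigma^2$ be the average over the rotations of
\[
\PP_{I_5}(2\hat g\hat\xi)^2+\frac nN\Var_{G_5}\{2\hat g(\hat\mu_1-\hat\mu_0)-\hat f^2\},
\]
where $\Var_{G_5}$ is the sample variance.

\subsection{Theoretical properties}

\begin{assumption}\label{a3}
There is a constant $C_1$ such that $|\hat\alpha_a|_2\le C_1$ and at least one of the following holds. All bounds on estimators are required with high probability.
\begin{itemize}
\item[(O)] For both arms, $\mu_a=X^\top\alpha_a$, $|\hat\alpha_a-\alpha_a|_2\le C_1\sqrt{s_\alpha}\lambda_n$ and $|\hat\alpha_a-\alpha_a|_1\le C_1s_\alpha\lambda_n$, where $s_\alpha\log d=o(n)$.
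\item[(P)] $\pi_1=(1+e^{-X^\top\gamma})^{-1}$, $|\hat\gamma-\gamma|_2\le C_1\sqrt{s_\gamma}\lambda_N$ and $|\hat\gamma-\gamma|_1\le C_1s_\gamma\lambda_N$, where $s_\gamma\log d=o(N)$.
\end{itemize}
\end{assumption}

These are the standard bounds for the $\ell_1$-penalized fits used by AZ when $|\alpha_a|_0\le s_\alpha$ and $|\gamma|_0\le s_\gamma$, with penalties of order $\lambda_n$ and $\lambda_N$ (Negahban et al., 2012). The bound on $|\hat\alpha_a|_2$ can be enforced by projection. In \eqref{rate}, set $s_\alpha=\infty$ if (O) fails, $s_\gamma=\infty$ if (P) fails, and $s_\tau=\infty$ if $\tau$ is not linear in $X$. Define
\[
g=f-Ef,\qquad \xi=\frac{(2A-1)(Y-\mu_A)}{\pi_A},\qquad \chi=2g\tau-f^2,\qquad
\sigma_\eff^2=\Var(2g\xi)+\frac nN\Var(\chi).
\]

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, $\Delta_n\to0$, and $K$ exceeds a constant depending only on $(c_0,C_0,C_1)$. Take $\bar s=d$; if $\Delta_n=o(n^{-1/2})$, the choice $\bar s=1$ is also allowed. Then
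\[
\hat\theta-\ETH=O_p(n^{-1/2}+\Delta_n).
\]
If both (O) and (P) hold and \eqref{new} is satisfied, then $\hat\sigma^2=\sigma_\eff^2+o_p(1)$ and
\begin{equation}\label{lin}
\hat\theta-\ETH=\frac1n\sum_{i=1}^n2g_i\xi_i+\frac1N\sum_{i=1}^N(\chi_i-E\chi)+o_p(n^{-1/2}).
\end{equation}
If also $\sigma_\eff$ is bounded away from zero, then $\sqrt n(\hat\theta-\ETH)/\hat\sigma\xrightarrow{d}N(0,1)$.
\end{theorem}

With $\bar s=1$, every optimization is a convex program of polynomial size. The exponentially many constraints for $\bar s=d$ are needed only for the rate outside region \eqref{new}.

\begin{remark}[Weaker sparsity conditions]
Take $N=n^{3/2}$ and ignore logarithms. Condition \eqref{old} requires $s_\beta\ll n^{1/2}$ and $s_\alpha s_\gamma\ll n^{3/2}$. Theorem~\ref{t1} allows $s_\beta\ll n$ if $s_\tau\ll n^{1/2}$. It also allows either nuisance sparsity to be of any order compatible with consistency, provided that the other is $\ll n^{3/4}$. In general, if $s_\tau\log d=o(\sqrt n)$ and $N\gg\sqrt n\,p\log p$, then $\beta^*$ may be fully dense. Finally, the root-$n$ rate needs no propensity model when $s_\alpha\log d=o(\sqrt N)$ and the first two conditions of \eqref{new} hold. In that case the bound in Theorem 3 of AZ contains $\sqrt{s_\alpha\log d/n}$.
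\end{remark}

\begin{remark}[Comparison of variances]
The supervised efficient influence function of the ETH is $\psi=2g\xi+\chi-E\chi$, and $E[\psi\mid X,A]=\chi-E\chi$. Thus $\sigma_\eff^2$ equals $\Var(\psi-E[\psi\mid X,A])+(n/N)\Var(E[\psi\mid X,A])$, the nonparametric semi-supervised bound (Xu et al., 2025). The variance in Theorem 4 of AZ can be written as
\[
\sigma_\OW^2=\frac nN\Var(\psi)+\Bigl(1-\frac nN\Bigr)\min_t\Var(\psi-tg^2).
\]
Since $\chi=2g(\tau-f)+g^2-(Ef)^2$ and $E[\xi\mid X]=0$,
\[
\sigma_\OW^2-\sigma_\eff^2=\Bigl(1-\frac nN\Bigr)\min_t\Var\{2g(\tau-f)-tg^2\}\ge0.
\]
If $\tau-f$ is independent of $W$, this difference is $4(1-n/N)\ETH(\TTH-\ETH)$. It does not vanish as $n/N$ and the outcome noise tend to zero, whereas $\sigma_\eff^2$ does.
\end{remark}

\begin{remark}[The TTH]
If $W=X$ and the CATE is linear, the ETH equals the TTH and $\sigma^2_\eff$ is the variance in Theorem 1 of AZ. For sparse nuisance models, their limit is therefore attained under $s_\tau\log d=o(\sqrt n)$ and $(s_\alpha\wedge s_\gamma)\log d=o(\sqrt N)$, with no product-rate condition.
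\end{remark}

\subsection{A semi-parametric extension}

The gain from $\hat f_2$ does not require parametric models. Train arbitrary learners $\hat\mu_a,\hat\pi_a,\hat\tau$ on $G_1$, with $\hat\pi_0=1-\hat\pi_1$, and let $\hat\varphi=\hat\mu_1-\hat\mu_0+\hat\xi$. Put
\[
\hat f_1=W^\top\Lasso(\hat\varphi,W;I_2),\qquad \hat f_2=W^\top\Lasso(\hat\tau,W;G_3).
\]
Let $\hat f$ be the one with the larger value of $\PP_{I_4}[2\hat f_k\hat\varphi-\hat f_k^2]$. Given a function $\hat c(X)$ fitted on the first four folds, let $\hat\theta_{\rm SP}$ be the average over the rotations of
\[
\PP_{I_5}[2\hat f\hat\varphi-\hat f^2]-(\PP_{I_5}\hat\varphi)^2+(\PP_{G_5}-\PP_{I_5})\hat c.
\]

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and $K$ is large. Suppose that, with high probability, $1/\hat\pi_a$ and $\|\hat\mu_a\|_{\psi_2}$ are bounded by constants. For nonrandom functions with $\|\mu_a^*\|_{\psi_2}+\|c^*\|_4=O(1)$, assume that
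\[
\|\hat\pi_a-\pi_a\|_2+\|\hat\mu_a-\mu_a^*\|_2+\|\hat c-c^*\|_2=o_p(1),\qquad
\|(\hat\pi_a-\pi_a)(\hat\mu_a-\mu_a)\|_2=o_p(n^{-1/2}).
\]
Assume also that either (i) $s_\beta\log p=o(\sqrt n)$, or (ii) $\|\hat\tau-\tau\|_2^2=o_p(n^{-1/2})$ and $s_\beta\log p=o(N/\sqrt n)$. Let $\varphi^*$ be $\hat\varphi$ evaluated at $(\mu^*,\pi)$, and let $\psi^*=2g\varphi^*-f^2$. If
\[
\sigma_*^2=\frac nN\Var(\psi^*)+\Bigl(1-\frac nN\Bigr)\Var(\psi^*-c^*)
\]
is bounded away from zero, then $\sqrt n(\hat\theta_{\rm SP}-\ETH)/\sigma_*\xrightarrow{d}N(0,1)$.
\end{theorem}

The choice $c^*=g^2\Cov(\psi^*,g^2)/\Var(g^2)$ gives $\sigma_*^2=\sigma^2_\OW$. Its plug-in estimate on $I_4$ is consistent when $\Var(g^2)$ is bounded away from zero. Hence the limits in Theorems 4(b) and 5 of AZ, proved there under (i), are also attainable under (ii). If $\mu_a^*=\mu_a$, the choice $c^*=\chi$ gives $\sigma^2_\eff$.

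\section{Optimality of the sparsity conditions}\label{sec3}

Let $\mathcal P_n$ be the set of laws satisfying Assumptions \ref{a1} and \ref{a2}, with linear outcome regressions and a logistic propensity score, such that
\[
|\alpha_0|_0,|\alpha_1|_0\le s_\alpha,\qquad|\gamma|_0\le s_\gamma,\qquad|\alpha_1-\alpha_0|_0\le s_\tau,\qquad|\beta^*|_0\le s_\beta.
\]
We take $c_0\le1/4$ and $C_0$ above a suitable absolute constant. All four sparsity levels are at least $6$, and $s_\tau\le2s_\alpha$.

\begin{theorem}\label{t3}
Suppose that, for a fixed $\epsilon>0$,
\[
d^\epsilon\le p<d,\qquad (s_\alpha\vee s_\beta)^{2+\epsilon}\le p,\qquad
s_\alpha\log d\log N\le n,\qquad s_\beta\log d\log N\le N.
\]
\begin{itemize}
\item[(a)] There is $c>0$ such that
\[
\liminf_n\inf_{\tilde\theta}\sup_{P\in\mathcal P_n}P\bigl\{|\tilde\theta-\ETH|\ge c(n^{-1/2}+\Delta_n)\bigr\}\ge1/4.
\]
\item[(b)] If any condition in \eqref{new} fails, there are no estimator $\tilde\theta$ and uniformly bounded numbers $\sigma_n(P)>0$ such that $\sqrt n(\tilde\theta-\ETH)/\sigma_n(P_n)\xrightarrow{d}N(0,1)$ along every sequence $P_n\in\mathcal P_n$.
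\end{itemize}
\end{theorem}

Theorem~\ref{t1} holds along arbitrary sequences, so $n^{-1/2}+\Delta_n$ is the minimax rate in this regime. If also $s_\gamma\log d=o(N)$, then \eqref{new} is necessary and sufficient for a centered root-$n$ normal limit at the nondegenerate laws of $\mathcal P_n$. Accepting a variance larger than $\sigma_\eff^2$ does not enlarge the region.

\section{Discussion}\label{sec4}

The three terms of $\Delta_n$ come from weak effect modifiers, weak dependence between included and excluded covariates, and weak confounders. Unlabeled data do not help with the first. They are as useful as labeled data for the second, and they reduce the third by the factor $\sqrt{n/N}$.

Two questions are not settled here. First, as in AZ, the normal approximation requires a nonvanishing variance, so it does not justify a test of $\ETH=0$. Second, the lower bound assumes that $p$ exceeds the squared sparsity by a power. In smaller dimensions, higher-order corrections such as those of Liu et al.\ (2026) can be useful, and we do not claim that \eqref{new} is necessary there.

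\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Anniwaer, Y. and Zhang, Y. (2025). Semi-supervised inference for treatment heterogeneity. arXiv preprint.

Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019a). Minimax semiparametric learning with approximate sparsity. arXiv preprint.

Bradic, J., Wager, S. and Zhu, Y. (2019b). Sparsity double robust inference of average treatment effects. arXiv preprint.

Cai, T. T. and Guo, Z. (2020). Semi-supervised inference for explained variance in high-dimensional linear regression and its applications. \emph{J. R. Stat. Soc. B} 82.

Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. \emph{Ann. Statist.} 46.

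Deng, S., Ning, Y., Zhao, J. and Zhang, H. (2024). Optimal and safe estimation for high-dimensional semi-supervised learning. \emph{J. Amer. Statist. Assoc.} 119.

Hines, O., Diaz-Ordaz, K. and Vansteelandt, S. (2022). Variable importance measures for heterogeneous causal effects. arXiv preprint.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4.

Kim, I., Wasserman, L., Balakrishnan, S. and Neykov, M. (2024). Semi-supervised U-statistics. arXiv:2402.18921.

Levy, J., van der Laan, M., Hubbard, A. and Pirracchio, R. (2021). A fundamental measure of treatment effect heterogeneity. \emph{J. Causal Inference} 9.

Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv preprint.

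Liu, N., Li, C., Gu, Y. and Liu, L. (2026). Stabilized higher-order influence functions: statistical theory of a class of bilinear forms. arXiv:2607.04743.

Loh, P.-L. and Wainwright, M. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40.

Negahban, S., Ravikumar, P., Wainwright, M. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. \emph{Statist. Sci.} 27.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.

S\'anchez-Becerra, A. (2023). Robust inference for the treatment effect variance in experiments using machine learning. arXiv:2306.03363.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.

Wang, Y. and Shah, R. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \emph{Ann. Statist.} 52.

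Xu, Z., Witten, D. and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

Yu, F. (2026). A variance-based test for heterogeneous treatment effects. arXiv:2607.17451.
\par\endgroup

\newpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Auxiliary Lemmas}

Constants $c,C$ depend only on the constants in the assumptions, while $O_p$ terms may also depend on $K$. When analyzing a fold, we condition on the earlier folds and work on the event that the bounds of Assumption~\ref{a3} hold. Put
\[
\varepsilon=Y-\mu_A,\qquad\delta_a=\mu_a-\hat\mu_a,\qquad\rho=(s_\alpha\wedge s_\gamma)\lambda_n\lambda_N\le\Delta_n.
\]
By overlap and Jensen's inequality, $\mu_a$, $\tau$, $\varepsilon$ and $\delta_a$ have bounded $\psi_2$ norms. For fixed $r\ge2$, we have $\|X^\top v\|_r\asymp|v|_2$. In particular, the coefficient vector $b_V$ of the projection of $\tau$ on $V$ satisfies $|b_V|_2\le C$. We use three standard facts.

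\medskip\noindent
(F1) If $z_1,\dots,z_M$ are independent and $M^{-1}\sum_iE e^{|z_i|/C}\le C$, their average differs from its mean by more than $t$ with probability at most $2e^{-cM(t\wedge t^2)}$ (Boucheron et al., 2013, Theorem 2.10). Hence $q$ such averages are all within $C\sqrt{\log q/M}$ of their means with high probability, if $q\to\infty$ and $\log q\le M$. The same holds for sampling without replacement from a population satisfying the moment bound. Indeed, the moment generating function is then at most that under sampling with replacement (Hoeffding, 1963, Theorem 4).

\medskip\noindent
(F2) For $S=I_k$ or $G_k$, with high probability,
\[
\|V^\top v\|_{S,2}^2\ge c|v|_2^2-C\frac{\log q}{|S|}|v|_1^2\qquad\text{for all }v.
\]
This is the restricted eigenvalue bound for sub-Gaussian designs (Loh and Wainwright, 2012). Multiplying the rows by independent signs reduces it to the centered case.

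\medskip\noindent
(F3) Steps 2 and 4 treat the pairs $(X_i,A_i)$ within $G_2$, and within $G_5$, symmetrically. By exchangeability, we may therefore suppose that complete observations are drawn for all of such a fold $G$, and that its labeled part $I$ is an independent, uniformly random subset of size $n/5$. For any array $(z_i)_{i\in G}$ determined by the complete observations, expectation over $I$ gives
\[
E_I\PP_Iz=\PP_Gz,\qquad E_I\{(\PP_I-\PP_G)z\}^2\le\PP_Gz^2/|I|.
\]

\begin{lemma}\label{l1}
Let $S=I_k$ or $G_k$, and $\lambda=K\sqrt{\log q/|S|}$. Let $|b|_0\le s$, $|b|_2\le K$ and $s\lambda^2\to0$. Suppose that, with high probability,
\begin{equation}\label{score}
\bigl|\PP_S[(V^\top v)(y-V^\top b)]\bigr|\le\frac\lambda2|v|_1+\zeta\bigl(|v|_2+\|V^\top v\|_{S,2}\bigr)\qquad\text{for all }v,
\end{equation}
where $0\le\zeta=o_p(1)$. Then $|\Lasso(y,V;S)-b|_2\le C(\lambda\sqrt s+\zeta)$ with high probability.
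\end{lemma}

\begin{lemma}\label{l2}
Under the conditions of the first assertion of Theorem~\ref{t1}, inequality \eqref{score} holds with high probability for $S=I_2$, $y=\tilde\varphi$, $b=b_V$ and some $\zeta$ with $\zeta^2=O_p(\rho)$.
\end{lemma}

\begin{lemma}\label{l3}
Under the same conditions, $\min_{k\in\{1,2\}}\|\hat f_k-f\|_2^2=O_p(\Delta_n)$.
\end{lemma}

\begin{lemma}\label{l4}
Under the same conditions, for $h\in\{1,\hat f_1,\hat f_2\}$,
\[
\Lambda(h)=E[h\tau]+\PP_{I_5}[h\xi]+(\PP_{G_5}-E)[h\tau]+O_p(\rho+\kappa_nn^{-1/2}),
\]
where $\kappa_n=1\wedge(\sqrt{s_\alpha}\lambda_n+\sqrt{s_\gamma}\lambda_N)$.
\end{lemma}

\section{Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{l1}]
Let $v$ be the error before projection. Put $x=|v|_2+\|V^\top v\|_{S,2}$ and $r=\lambda\sqrt s+\zeta$. Comparing the objective at $b+v$ and at $b$, and using \eqref{score}, gives
\[
\|V^\top v\|_{S,2}^2+\lambda|v|_1\le4\lambda\sqrt s|v|_2+2\zeta x\le4rx.
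\]
Together with (F2), this gives $x^2\le Crx+Cr^2x^2$. Since $r=o_p(1)$, we have $x\le Cr$ with high probability. Projection onto a ball containing $b$ does not increase the error.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
Write $G=G_2$, $I=I_2$ and $\lambda_0=\sqrt{\log q/n}$.

We first show that $\omega=1/\pi$ is feasible with high probability. For fixed unit vectors, $(1-D/\pi)(V^\top v)(X^\top v')$ is centered and sub-exponential. For fixed supports of sizes $s,s'$, the supremum of the bilinear form is at most twice its maximum over a pair of $1/4$-nets, which together have at most $9^{s+s'}$ pairs. By (F1), the probability of violating \eqref{bal} is at most
\[
\sum_{s,s'\ge1}2(9q)^s(9d)^{s'}\exp\{-cK(s\log q+s'\log d)\}=o(1).
\]

Now decompose
\begin{equation}\label{dec}
\tilde\varphi-V^\top b_V=(\tau-V^\top b_V)+\sum_a(2a-1)\{D_a\omega_a\varepsilon+(D_a\omega_a-1)\delta_a\}.
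\end{equation}
By (F1), $|\PP_I[V(\tau-V^\top b_V)]|_\infty\le C\lambda_0$ with high probability. The same bound holds for $|\PP_I[VD\omega\varepsilon]|_\infty$. To see this, condition on $I$ and on all covariates and treatments in $G$. The coefficients $V_jD\omega$ are then fixed and bounded, the errors are independent and centered, and $\PP_IE[e^{|\varepsilon|}\mid X,A]\le C$ with high probability.

It remains to treat $(D\omega-1)\delta$. We use whichever of the following arguments corresponds to the smaller of $s_\alpha$ and $s_\gamma$.

Under (P), write $(D\omega-1)\delta=(D/\pi-1)\delta+D(\omega-1/\pi)\delta$. By (F1), the first part contributes at most $C\lambda_0|v|_1$. The second contributes at most $\zeta\|V^\top v\|_{I,2}$, where $\zeta=\|(\omega-1/\pi)\delta\|_{I,2}$. Feasibility of $1/\pi$ gives
\[
\|\omega-1/\pi\|_{G,4}\le2\|1/\hat\pi-1/\pi\|_{G,4}=O_p(\sqrt{s_\gamma}\lambda_N).
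\]
By (F3) and H\"older's inequality, $\zeta^2=O_p(s_\gamma\lambda_N^2)=O_p(s_\gamma\lambda_n\lambda_N)$.

Under (O), we have $\PP_Ge^{|\delta|}\le C$ with high probability. So (F1) and (F3) give $|(\PP_I-\PP_G)[V(D\omega-1)\delta]|_\infty\le C\lambda_0$ with high probability. Put $\rho_\alpha=s_\alpha\lambda_n\lambda_N=o(1)$, and recall that $\delta=X^\top(\alpha-\hat\alpha)$.

If $\bar s=1$, then \eqref{bal} bounds $|\PP_G[(V^\top v)(D\omega-1)\delta]|$ by $CK\rho_\alpha|v|_1$. This is $o(\lambda_0)|v|_1$, because $\rho_\alpha=\rho=o(n^{-1/2})$ in this case.

If $\bar s=d$, sort the entries of $v$ by magnitude and split them into blocks of size $s=\lceil s_\alpha\log d/\log q\rceil$. The Euclidean norms of the blocks sum to at most $|v|_2+|v|_1/\sqrt s$. Split $\alpha-\hat\alpha$ likewise into blocks of size $s_\alpha$; their norms sum to at most $C\sqrt{s_\alpha}\lambda_n$. Each pair of blocks has $x^2\le3s_\alpha\lambda_N^2\le1$ for large $n$, so \eqref{bal} gives
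\[
|\PP_G[(V^\top v)(D\omega-1)\delta]|\le CK\rho_\alpha\bigl(|v|_2+|v|_1/\sqrt s\bigr).
\]
Here $\rho_\alpha/\sqrt s\le\sqrt{s_\alpha}\lambda_N\lambda_0=o(\lambda_0)$, and $\zeta=CK\rho_\alpha$ satisfies $\zeta^2=O(\rho_\alpha)$.

In all cases, the coefficient of $|v|_1$ is at most $\{C+o(1)\}\lambda_0$, with $C$ free of $K$. This proves \eqref{score} for large $K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
If $s_\beta\log p\le s_\tau\log d$, Lemmas \ref{l1} and \ref{l2} with $V=W$ give $\|\hat f_1-f\|_2^2=O_p(s_\beta\log p/n+\rho)$.

Otherwise, the same lemmas with $V=X$ give $\|\hat\tau-\tau\|_2^2=O_p(s_\tau\log d/n+\rho)$. Write $\hat\tau-f=(\tau-f)+(\hat\tau-\tau)$. Since $E[W(\tau-f)]=0$, (F1) shows that \eqref{score} holds on $G_3$ with $\zeta=\|\hat\tau-\tau\|_{G_3,2}=O_p(\|\hat\tau-\tau\|_2)$. By Lemma~\ref{l1},
\begin{equation}\label{imp}
\|\hat f_2-f\|_2^2=O_p\bigl(s_\beta\log p/N+\|\hat\tau-\tau\|_2^2\bigr).
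\end{equation}
In both cases, the bound is $O_p(\Delta_n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l4}]
\emph{Step 1: A bound on $h$ that is free of $K$.} Each of the three regressions defining $\hat f_1$, $\hat\tau$ and $\hat f_2$ has a response $y=y'+y''$ such that, with high probability, $\|y'\|_{S,2}\le C$ and $|\PP_S[Vy'']|_\infty\le\lambda/2$. In fact we may take $y''=0$. For $y=\tilde\varphi$, this follows from $|\tilde\varphi|\le C(|Y|+|\hat\mu_0|+|\hat\mu_1|)$. Comparison of the minimizer $b$ with zero then gives $\|V^\top b\|_{S,2}+\lambda|b|_1\le C$, and (F2) gives $|b|_2\le C$. This bounds $\|\hat\tau\|_{G_3,2}$ with high probability, so the argument also applies to $y=\hat\tau$. Thus $\|h\|_{\psi_2}\le C$ with high probability for each $h$ in the lemma.

The asserted leading terms are linear in $h$. It therefore suffices to treat one arm and a fixed $h\ge1$ with $\|h\|_{\psi_2}\le C$. Write $G=G_5$ and $I=I_5$, and define
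\[
t=(1/\pi-1/\hat\pi)/w,\qquad a_u=\|t\|_8,\qquad a_m=\|\delta\|_8.
\]
We always have $c\le w\le C$ and $a_u+a_m\le C$. Under (O), $a_m\le C\sqrt{s_\alpha}\lambda_n$. Under (P), put $\eta=(2a-1)(\hat\gamma-\gamma)$. Then $t=\exp\{(2a-1)(\hat\ell-X^\top\gamma)\}-1$ is bounded, and the truncation in $\hat\ell$ is inactive when $|X^\top\eta|\le1$. Hence
\begin{equation}\label{tay}
|t|+|\hat\pi-\pi|\le C|X^\top\eta|,\qquad|t-X^\top\eta|\le C(X^\top\eta)^2,\qquad a_u\le C\sqrt{s_\gamma}\lambda_N.
\end{equation}
In particular, $a_u+a_m\le C\kappa_n$.

\emph{Step 2: Size of the corrections.} Consider a weight $\varpi\ge c$ with $\|\varpi\|_2\le C$, a target $z$, and a number $\lambda>0$. Let $v^\circ$ minimize the population criterion $E[\varpi(z-X^\top v)^2]+2\lambda|v|_1$. The first-order conditions and comparison with $v=0$ give
\[
|E[\varpi X(z-X^\top v^\circ)]|_\infty\le\lambda,\qquad\lambda|v^\circ|_1+|v^\circ|_2^2\le C\|z\|_8^2.
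\]
Apply this with $(\varpi,z,\lambda)=(\pi hw,t,\lambda_N)$ for \eqref{cu}, and with $(\hat\pi hw,\pi\delta/\hat\pi,\lambda_n)$ for \eqref{cm}. In each case, the vector inside the constraint has mean $E[\varpi X(z-X^\top v^\circ)]$ at $v^\circ$. Its summands are sub-exponential, because $|X|_\infty\le C$ and $|v^\circ|_2\le C$. By (F1), $v^\circ$ is feasible with high probability when $K$ is large. Evaluating the objectives at these points gives
\begin{equation}\label{size}
\lambda_N|\hat u|_1+\|u\|_{G,8}^2=O_p(a_u^2),\qquad\lambda_n|\hat m|_1+\|m\|_{G,8}^2=O_p(a_m^2).
\end{equation}

\emph{Step 3: Decomposition.} Put $\tilde\omega=h(1/\hat\pi+wu)=h/\pi+hw(u-t)$. Then
\begin{align*}
\Lambda_a(h)-\PP_G[h\mu]-\PP_I[hD\varepsilon/\pi]
&=\PP_I[Dhw(u-t)\varepsilon]+(\PP_I-\PP_G)[D\tilde\omega(\delta-m)]-\mathcal B,\\
\mathcal B&=\PP_G[(h-D\tilde\omega)(\delta-m)].
\end{align*}
The first term on the right is centered given $I$, the other folds, and the covariates and treatments in $G$. Its conditional variance, averaged over $I$, is at most
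\[
Cn^{-1}\PP_G\bigl[h^2(u-t)^2E(\varepsilon^2\mid X,A)\bigr]=O_p(a_u^2/n).
\]
By (F3), \eqref{size} and H\"older's inequality with exponents $4,8,8$, the second term is $O_p(a_mn^{-1/2})$.

\emph{Step 4: The bias under (O).} Here $\delta-m=X^\top(\alpha-\hat\alpha-\hat m)$. By \eqref{cu} and \eqref{size},
\[
|\mathcal B|\le K\lambda_N(|\alpha-\hat\alpha|_1+|\hat m|_1)=O_p(s_\alpha\lambda_n\lambda_N).
\]

\emph{Step 5: The bias under (P).} Write
\[
\mathcal B=\PP_G[h(1-D/\pi)(\delta-m)]+\PP_G[Dhw(t-u)(\delta-m)].
\]
Given the other folds and the covariates in $G$, the function $m$ is fixed and the $D_i$ are independent with means $\pi(X_i)$. The first term is therefore $O_p(a_mN^{-1/2})$. In the second, replacing $t$ by $X^\top\eta$ costs $O_p(s_\gamma\lambda_N^2)$, by \eqref{tay}. Put $z=X^\top(\eta-\hat u)$. By \eqref{size},
\[
|\eta-\hat u|_1=O_p(s_\gamma\lambda_N),\qquad\|z\|_{G,8}=O_p(\sqrt{s_\gamma}\lambda_N).
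\]
We bound $\PP_G[hwzD(\delta-m)]$ using
\[
D(\delta-m)=(\pi\delta-\hat\pi m)+(D-\pi)(\delta-m)-(\pi-\hat\pi)m.
\]
The averages $\PP_{I_4}[XhwD(Y-\hat\mu)]$ and $\PP_G[Xhw\pi\delta]$ have the same mean. So \eqref{cm} and (F1) give
\[
|\PP_G[Xhw(\pi\delta-\hat\pi m)]|_\infty=O_p(\lambda_n).
\]
Hoeffding's inequality, under the same conditioning as above, gives
\[
|\PP_G[Xhw(D-\pi)(\delta-m)]|_\infty=O_p\bigl(\lambda_N\|h(\delta-m)\|_{G,2}\bigr)=O_p(\lambda_N).
\]
After multiplication by $|\eta-\hat u|_1$, these two parts contribute $O_p(s_\gamma\lambda_n\lambda_N)$. By H\"older's inequality, the last part is $\PP_G[hwz(\pi-\hat\pi)m]=O_p(s_\gamma\lambda_N^2)$. Thus $\mathcal B=O_p(s_\gamma\lambda_n\lambda_N+a_mN^{-1/2})$.

Take the better of Steps 4 and 5, and sum over the arms and the two parts of $h$.
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{t1}]
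Fix a rotation, and write $G=G_5$, $I=I_5$, $e_k=\|\hat f_k-f\|_2$ and $r_n=\Delta_n+\kappa_nn^{-1/2}$. Note that $1/n=O(\Delta_n)$. Define
\[
L(h)=2\PP_I[h\xi]+(\PP_G-E)[2h\tau-h^2].
\]
Since $\hat f_k$ is linear in $W$, we have $2E[\hat f_k\tau]-E\hat f_k^2=Ef^2-e_k^2$. Since $\|\hat f_k-f\|_4\le Ce_k$, Chebyshev's inequality gives $L(\hat f_k)-L(f)=O_p(e_kn^{-1/2})$. In absolute value, this is at most $e_k^2/2+O_p(1/n)$. By Lemma~\ref{l4}, for both $k$,
\[
\bigl|2\Lambda(\hat f_k)-\PP_G\hat f_k^2-Ef^2-L(f)+e_k^2\bigr|\le e_k^2/2+O_p(r_n).
\]
By Lemma~\ref{l3}, the maximum in \eqref{est} equals $Ef^2+L(f)+O_p(r_n)$, and its maximizer satisfies $\|\hat f-f\|_2^2=O_p(r_n)$.

Let $\nu=E\tau=Ef$. Lemma~\ref{l4} also gives
\[
\Lambda(1)^2=\nu^2+2\nu\{\PP_I\xi+(\PP_G-E)\tau\}+O_p(r_n).
\]
As $\ETH=Ef^2-\nu^2$, the quantity \eqref{est} equals
\[
\ETH+\PP_I[2g\xi]+(\PP_G-E)\chi+O_p(r_n).
\]
Averaging over the rotations proves the rate. If (O), (P) and \eqref{new} hold, then $r_n=o(n^{-1/2})$, which gives \eqref{lin}.

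The two sums in \eqref{lin} are uncorrelated because $E[\xi\mid X]=0$, so their total variance is $\sigma_\eff^2/n$. After scaling by $\sqrt n$, the fourth moments of the independent summands add up to $O(n^{-1}+n^2N^{-3})=o(1)$. Lyapunov's theorem gives the normal limit with $\sigma_\eff$ in place of $\hat\sigma$.

Finally, for each fixed $k$, the variance estimate is a polynomial in $\Lambda(1)$. Its coefficients are built from sample moments that are within $o_p(1)$ of their conditional means. We have $\Lambda(1)-\nu=o_p(1)$. The functions $\hat f,\hat\mu_a,\hat\pi_a$ are consistent in $L_2$ and have bounded $\psi_2$ norms, so they are consistent in every fixed $L_r$. Hence $\hat\sigma^2-\sigma^2_\eff=o_p(1)$, and Slutsky's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Condition on $G_1$, and put
\[
r=E[\hat\varphi\mid X]-\tau=\sum_a(2a-1)(\pi_a/\hat\pi_a-1)(\mu_a-\hat\mu_a).
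\]
Then $\|r\|_2=o_p(n^{-1/2})$. The variable $\hat\varphi-r-f$ is sub-Gaussian and orthogonal to $W$. In case (i), Lemma~\ref{l1} with $\zeta=\|r\|_{I_2,2}$ gives $\|\hat f_1-f\|_2^2=o_p(n^{-1/2})$. In case (ii), the argument for \eqref{imp} gives the same bound for $\hat f_2$.

Let $h$ be linear in $W$, with bounded coefficient norm, and independent of a labeled fold $I$ other than $I_1$. Computing the mean and variance gives
\[
\PP_I[2h\hat\varphi-h^2]-\PP_I[2f\hat\varphi-f^2]=-\|h-f\|_2^2+O_p(\|h-f\|_2n^{-1/2}).
\]
Applied on $I_4$ to both candidates, this shows that $\|\hat f-f\|_2^2=o_p(n^{-1/2})$. Applied on $I_5$, it lets us replace $\hat f$ by $f$ at a cost of $o_p(n^{-1/2})$.

Next, $E[\hat\varphi-\varphi^*\mid X]=r$ and $\|\hat\varphi-\varphi^*\|_4=o_p(1)$. By Chebyshev's inequality, we may replace $\hat\varphi$ by $\varphi^*$, and $\hat c$ by $c^*$, at the same cost. Linearizing the squared mean and averaging over the rotations gives
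\[
\hat\theta_{\rm SP}-\ETH=\frac1n\sum_{i\le n}(\psi_i^*-E\psi^*-c_i^*)+\frac1N\sum_{i\le N}c_i^*+o_p(n^{-1/2}).
\]
The leading term is centered with variance $\sigma_*^2/n$, and Lyapunov's theorem applies as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We use mixtures over sparse supports, as in Ingster et al.\ (2010). The third mixture aligns perturbations of the two nuisances, as in Robins et al.\ (2009).

\emph{Step 1: The baseline.} Let $q_0=\lfloor(p-2)/2\rfloor$, and let $B,S,T,R_1,\dots,R_{q_0}$ be independent uniform signs. Let $W$ contain $1$, $B$, all $R_j$ and all $BR_j$. Let $X_d=S$, which is not in $W$. Fill the other coordinates of $X$ with independent signs. Put $A=(1+T)/2$, and let $Y\in\{-1,1\}$ have conditional mean $T(B+S)/8$. Here and below, potential outcomes are drawn independently of $A$ given $X$.

Call this law $P_0$. We have $EXX^\top=I$, and conditioning on $B$ shows that $X$ is sub-Gaussian. Also $\tau=(B+S)/4$ and $f=B/4$. Thus $P_0\in\mathcal P_n$, and its ETH is $\theta_0=1/16$.

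\emph{Step 2: Three families of alternatives.} For $J\subset\{1,\dots,q_0\}$ of size $s$, put $H=\sum_{j\in J}R_j$. Under $P_J$, the vector $R$ is conditioned on $|H|\le2\sqrt{s\log N}$, an event of probability at least $1-2N^{-2}$. Under this conditional law, $H$ is symmetric and $v_s=EH^2\asymp s$. For a small constant $\kappa\le1/64$, put
\[
a=\sqrt{\kappa\log p/n},\qquad a'=\sqrt{\kappa\log p/N}.
\]
Make one of the following changes, leaving the other conditional laws as in $P_0$.
\begin{enumerate}
\item \emph{Weak effect modifiers.} Take $s=\lfloor(s_\tau\wedge s_\beta)/2\rfloor-2$ and $E[Y\mid X,A]=T\{(B+S)/8+aH\}$. Then $f=B/4+2aH$, and the ETH is $\theta_0+4a^2v_s$.
\item \emph{Weak dependence on an excluded covariate.} Take $s=s_\beta-1$ and $E[S\mid W]=a'H$. Then $\tau$ is unchanged, $f=(B+a'H)/4$, and the ETH is $\theta_0+a'^2v_s/16$.
\item \emph{Weak confounders.} Take $s=(s_\alpha\wedge s_\gamma)-2$, $E[T\mid X]=\tanh(a'H)$, and
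\[
E[Y\mid X,A]=T(B+S)/8+aBH-bTB,\qquad b=aE[H\tanh(a'H)].
\]
The propensity score is logistic with index $2a'H$. Both outcome regressions are linear in $X$, since $X$ contains the $BR_j$. Here $f=(1/4-2b)B$, and the ETH is $(1/4-2b)^2$.
\end{enumerate}
The last two hypotheses of the theorem ensure that $|aH|\le1/4$ and $|a'H|\le1/4$ wherever these quantities are used. Thus the laws are well defined, overlap holds, $b\le1/16$ and $b\asymp saa'$. The density of $X$ relative to $P_0$ is at most $2$, and it is at least $3/4$ outside an event of probability at most $2N^{-2}$. Assumption~\ref{a2} therefore holds for large $n$. The sparsity bounds can be read from the formulas, so $P_J\in\mathcal P_n$.

Within each family, the ETH has a common value $\theta_1$. Since $\log p\asymp\log d$, the three values of $|\theta_1-\theta_0|$ are of the orders of the three terms of $\Delta_n$.

\emph{Step 3: Indistinguishability.} In each family, $(B,S,T,Y)$ has the same law as under $P_0$. In the first two families, this follows from the symmetry of $H$. In the third, $T$ is a uniform sign independent of $(B,S)$, and
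\[
E[aBH\mid B,S,T]=aBT\,E[H\tanh(a'H)]=bTB.
\]

Let $\ell_J$ be the likelihood ratio of one labeled observation. It is symmetric in $(R_j)_{j\in J}$, and $E_0[\ell_J\mid B,S,T,Y]=1$. Under $P_0$, the vector $R$ is independent of $(B,S,T,Y)$. Hence
\[
\ell_J-1=\sum_{\emptyset\ne F\subseteq J}c_{|F|}(B,S,T,Y)\prod_{j\in F}R_j,
\]
with coefficients that do not depend on $J$. If $k=|J\cap J'|$, orthogonality gives
\[
E_0[\ell_J\ell_{J'}]=1+\sum_{r\ge1}\binom kr E_0c_r^2\le1+\frac ks x_L,\qquad x_L=E_0(\ell_J-1)^2.
\]
The same bound holds for an unlabeled observation, with its chi-square divergence $x_U$. Up to an additive $O(N^{-2})$ from the conditioning, the pairs $(x_L,x_U)$ in the three families are at most constant multiples of
\[
(sa^2,0),\qquad(sa'^2,sa'^2),\qquad(sa^2,sa'^2).
\]
So $nx_L+Nx_U\le C\kappa s\log p$ in every case, for large $n$.

Let $Q_0$ be the law of the whole sample under $P_0$, and let $Q$ be its law under a uniformly random $J$. The overlap $k$ of two independent supports is hypergeometric. Hoeffding's comparison with sampling with replacement gives
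\[
E_{Q_0}\Bigl(\frac{dQ}{dQ_0}\Bigr)^2\le Ee^{C\kappa k\log p}\le\Bigl(1+\frac s{q_0}p^{C\kappa}\Bigr)^s\le\exp\Bigl(\frac{s^2p^{C\kappa}}{q_0}\Bigr).
\]
Since $s^{2+\epsilon}\le p$, the right side tends to one when $\kappa$ is small enough. Hence the total variation distance between $Q$ and $Q_0$ tends to zero.

\emph{Step 4: Conclusion.} For each $n$, choose the family with the largest separation, so that $|\theta_1-\theta_0|\ge c\Delta_n$. Any estimator has error at least $|\theta_1-\theta_0|/2$ with probability at least $1/2-o(1)$ under $P_0$ or under some $P_J$. For the term $n^{-1/2}$, replace $B$ by $(1+\kappa/\sqrt n)B$ in the outcome mean of $P_0$. This changes the ETH by order $n^{-1/2}$, while the chi-square divergence of the sample is $O(\kappa^2)$. The same testing argument applies, and (a) follows.

For (b), suppose that such an estimator exists. Convergence along every sequence implies that $P(\tilde\theta\le\ETH)\to1/2$ uniformly over $\mathcal P_n$. Hence $Q(\tilde\theta\le\theta_1)\to1/2$, and so $Q_0(\tilde\theta\le\theta_1)\to1/2$. On the other hand, the normal limit under $P_0$ gives
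\[
Q_0(\tilde\theta\le\theta_1)=\Phi\bigl\{\sqrt n(\theta_1-\theta_0)/\sigma_n(P_0)\bigr\}+o(1),
\]
where $\Phi$ is the standard normal distribution function. If \eqref{new} fails, then $\sqrt n\Delta_n$ is bounded away from zero along a subsequence. The last probability is then bounded away from $1/2$ along that subsequence, which is a contradiction. All laws used in the proof have $\sigma_\eff$ bounded away from zero.
\end{proof}

\end{document}
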